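# A Short Proof of Implicit Regularization in World Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** World models learn from latent states, and their encoders make errors. The main theorem of Fang, Du, Wang and Zhang states that a zero-drift error of size $\varepsilon$ changes the expected loss by an explicit regularizer $\varepsilon\mathcal P+\varepsilon^2(\mathcal Q+\frac12\mathcal S)$, up to $O(\varepsilon^3)$. We derive this expansion by substituting one identity into itself, using a single moment estimate. The proof does not differentiate the solution in $\varepsilon$, needs fewer derivatives of the dynamics, and also covers non-zero drift. The theorem as printed is false: $\mathcal Q$ is miscomputed, and a loss that is merely $\mathcal C^2$ need not have a finite expectation or a cubic remainder. We give counterexamples and prove the corrected statement.

## 1 Introduction

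A world model compresses observations into a latent state and learns the dynamics of that state, so that an agent can be trained on predicted trajectories [2, 3]. The compression is never exact. Fang, Du, Wang and Zhang [1] model the resulting *latent representation error* as a small perturbation of a stochastic differential equation (SDE). Their main result [1, Theorem 3.3] expands the expected loss to second order in the size of the error. One term involves the Hessian of the loss, which leads them to interpret the error as *implicit regularization*.

Their proof applies Kunita's theorem on smooth dependence on initial data to two enlarged systems. It bounds the solution and its two derivatives in turn. It then compares the solution with a quadratic approximation, splitting the difference into three families of stochastic integrals.

We work only with the deviation $\Delta=x^\varepsilon-x^0$ from the error-free trajectory. It has order $\varepsilon$ and satisfies
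$$
\Delta=\varepsilon u+\mathcal G N(\Delta)+O(\varepsilon^3),
$$
where $N$ is quadratic in $(\varepsilon,\Delta)$ and the linear operator $\mathcal G$ preserves orders in $\varepsilon$. Hence $\Delta=\varepsilon u+O(\varepsilon^2)$, and substituting this on the right gives the second-order term. Our contributions are as follows.

- *A short proof.* The substitution finds the coefficients and bounds the remainder at the same time. From stochastic analysis we quote only Itô's formula and existence and uniqueness for Lipschitz SDEs.
- *The full class of dynamics.* We allow random coefficients, degenerate and multiplicative noise, and errors with or without drift, under less smoothness than [1] assumes.
- *A corrected statement.* We retain $\mathcal P$ and $\mathcal S$, correct $\mathcal Q$, and supply the missing conditions on the loss. Section 4 shows that each of these repairs answers an actual failure of the printed statement.

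**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $D$ for the derivative in the state $x$. We set $B^0_t=t$. The sum $\sum_k$ runs over $0\le k\le m$, so it includes the drift. Constants $C$ may change from line to line, but do not depend on $t\in[0,T]$ or $\varepsilon\in[-1,1]$.

## 2 Related Work

**Noise as a regularizer.** Expanding a noisy loss to obtain a penalty is an idea found in Bishop [4]. Lim, Erichson, Hodgkinson and Mahoney [5] carry it out for recurrent networks whose unperturbed dynamics are deterministic. Fang et al. [1], the closest work to ours, allow those dynamics to be stochastic. The model and the form of the regularizer below are theirs.

**Expansion by differentiation.** Smooth dependence of an SDE on parameters goes back to Blagoveshchenskii and Freidlin [6]; see also Kunita [7]. Given such a theorem and moment bounds on the derivatives, one can apply Taylor's formula in $\varepsilon$. A recent example is Kurisaki [8, Section 3]. This route is brief when the differentiability theorem is quoted, but that theorem contains most of the work.

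**Expansion by matching powers.** Small-parameter expansions of diffusions are classical [9]. The usual direct proof inserts a polynomial in $\varepsilon$ into the equation, matches powers, bounds the coefficients, and then derives and estimates an equation for the remainder. Versions appear in Peng [10] for control variations, Albeverio and Smii [11] for Lévy noise, and Wang and Wu [12] for a non-Lipschitz drift. Our proof needs no trial polynomial, no matching of powers and no remainder equation.

**Successive approximation.** Iterating the variation-of-constants formula is a classical method for perturbed ordinary differential equations, and we borrow it. The moment estimate and the solution formula for linear SDEs are also standard, and we prove both. We claim no novelty for these tools or for the expansion of the trajectory itself. What we add is the short derivation and the correction of [1].

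## 3 Linearizing the World Model: A Variation-of-Constants Approach

Fix a horizon $T$ and a filtered probability space satisfying the usual conditions. The model of [1] consists of an encoder, a sequence model, a transition predictor and a decoder:
$$
\begin{aligned}
dz_t&=(q_{\rm enc}+\varepsilon\sigma)(h_t,s_t)\,dt+(\bar q_{\rm enc}+\varepsilon\bar\sigma)(h_t,s_t)\,dB^{\rm enc}_t,\\
dh_t&=f(h_t,z_t,\pi(h_t,z_t))\,dt+\bar f(h_t,z_t,\pi(h_t,z_t))\,dB^{\rm seq}_t,\\
d\tilde z_t&=p(h_t)\,dt+\bar p(h_t)\,dB^{\rm pred}_t,\\
d\tilde s_t&=q_{\rm dec}(h_t,\tilde z_t)\,dt+\bar q_{\rm dec}(h_t,z_t)\,dB^{\rm dec}_t .
\end{aligned}\tag{1}
$$
Here $s_t$ is a given adapted observation process, $\pi$ is the policy, and $\sigma,\bar\sigma$ are the drift and diffusion of the error. Put $x=(z,h,\tilde z,\tilde s)$ and list the independent Brownian coordinates as $B^1,\dots,B^m$. Then (1) reads
$$
dx^\varepsilon_t=\sum_k\big(\bar g_k+\varepsilon\bar\sigma_k\big)(x^\varepsilon_t,t)\,dB^k_t,\qquad x^\varepsilon_0=x_0,\tag{2}
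$$
where $\bar g_0$ is the error-free drift and $\bar\sigma_0=(\sigma,0,0,0)$. The coefficients are random through $s_t$.

**Assumption 3.1.** The coefficients in (2) are progressively measurable. The functions $\bar g_k$, $D\bar g_k$, $D^2\bar g_k$, $\bar\sigma_k$ and $D\bar\sigma_k$ are bounded and Lipschitz in $x$, uniformly in $(t,\omega)$. The initial value $x_0$ is $\mathcal F_0$-measurable and square-integrable.

As in the proof in [1], these conditions apply to the assembled coefficients, including $\bar f$ and the policy. That paper asks for three bounded Lipschitz derivatives.

**Assumption 3.2.** The loss $\mathcal L$ is $\mathcal C^2$. For some $\kappa\ge0$, we have $\|\nabla^2\mathcal L(x)\|\le C(1+\|x\|)^\kappa$ and $\mathbb E\|x_0\|^{\kappa+2}<\infty$.

For $\kappa=0$, the moment condition is square-integrability. It holds for every $\kappa$ when $x_0$ is deterministic, as it is in an augmented Brownian filtration.

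### 3.1 The Regularizer Induced by Representation Errors

From now on, coefficients and their derivatives written without arguments are evaluated at $(x^0_t,t)$. Let $A_k=D\bar g_k$, and let $\Phi$ be the fundamental matrix:
$$
d\Phi_t=\sum_kA_k\Phi_t\,dB^k_t,\qquad\Phi_0=I.
$$
It is invertible, as shown in Appendix B. Define
$$
\xi^k_t=\int_0^t\Phi_\tau^{-1}\bar\sigma_k\,dB^k_\tau,\qquad u_t=\Phi_t\sum_k\xi^k_t,\tag{3}
$$
$$
\mathcal H_k=\tfrac12D^2\bar g_k[u,u]+(D\bar\sigma_k)u,\tag{4}
$$
$$
v_t=\Phi_t\int_0^t\Phi_\tau^{-1}\Big(\sum_k\mathcal H_k\,dB^k_\tau-\sum_{k\ge1}A_k\mathcal H_k\,d\tau\Big).\tag{5}
$$

#### 3.1.1 Errors with Zero Drift

**Theorem 3.3 (Regularization by zero-drift errors; corrected form of [1, Theorem 3.3]).** *Let Assumptions 3.1 and 3.2 hold, and let $\sigma=0$. Put $\mathcal R=\varepsilon\mathcal P+\varepsilon^2(\mathcal Q+\frac12\mathcal S)$, where*
$$
\mathcal P=\mathbb E\,\nabla\mathcal L(x^0_t)^\top u_t,\qquad
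\mathcal Q=\mathbb E\,\nabla\mathcal L(x^0_t)^\top v_t,\qquad
\mathcal S=\mathbb E\,u_t^\top\nabla^2\mathcal L(x^0_t)\,u_t .
$$
*If the Hessian satisfies the local Lipschitz bound*
$$
\|\nabla^2\mathcal L(x+y)-\nabla^2\mathcal L(x)\|\le C\|y\|(1+\|x\|+\|y\|)^{\kappa+1},\tag{6}
$$
*then, as $\varepsilon\to0$ and uniformly in $t\in[0,T]$,*
$$
\mathbb E\,\mathcal L(x^\varepsilon_t)=\mathbb E\,\mathcal L(x^0_t)+\mathcal R+O(\varepsilon^3).
$$
*Without (6), the same expansion holds with remainder $o(\varepsilon^2)$.*

The proof is in Appendices A and B. The quantities $\Phi$, $\xi^k$, $\mathcal P$ and $\mathcal S$ are those of [1]. In particular, $\mathcal S\ge0$ for a convex loss, which is the basis for reading $\mathcal R$ as a penalty on curvature.

#### 3.1.2 Errors with Non-Zero Drift

A drift in the error makes $\xi^0$ non-zero. The proof treats this term like the others.

**Corollary 3.4 (Bias from non-zero drift).** *With the definitions (3)–(5), Theorem 3.3 holds without the hypothesis $\sigma=0$. In particular, the drift adds the first-order bias*
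$$
\varepsilon\,\mathbb E\,\nabla\mathcal L(x^0_t)^\top\Phi_t\int_0^t\Phi_\tau^{-1}\bar\sigma_0\,d\tau .
$$

This is the term $\varepsilon\tilde{\mathcal P}$ of [1, Corollary 3.4].

## 4 Testing the Printed Statement on an Exactly Solvable Model

Theorem 3.3 departs from the printed statement in three respects, and one model explains all of them. Let $W=B^{\rm enc}$ be scalar, let $x_0=0$, and take
$$
dz_t=\varepsilon\,dW_t,\qquad dh_t=(1-\cos z_t)\,dt,
$$
with all other coefficients zero. This model satisfies the assumptions of [1]. It has $x^0=0$, $\Phi=I$ and $u=(W,0,0,0)$. Fix $t>0$.

**The coefficient $\mathcal Q$.** For $\mathcal L(x)=h$, we have $\mathcal P=\mathcal S=0$ and
$$
\mathbb E\,\mathcal L(x^\varepsilon_t)=\int_0^t\big(1-e^{-\varepsilon^2\tau/2}\big)\,d\tau=\tfrac14\varepsilon^2t^2+O(\varepsilon^4).
$$
Our formula gives $\mathcal Q=\mathbb E\int_0^t\frac12W_\tau^2\,d\tau=t^2/4$. The printed formula uses $D^2\bar g_k[\xi,\xi]$, with $\xi=\sum_j\xi^j$, in place of (4), and omits the second sum in (5). It gives $t^2/2$ if its sum includes $k=0$, and $0$ otherwise.

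The corrected value agrees with the calculation behind the printed one. Formula (b) in [1, Appendix B] for the second derivative in $\varepsilon$ equals $2v_t$. The printed statement loses parts of that formula, as well as the Taylor factor $\frac12$.

**Regularity of the loss.** For $0<\alpha<1$, the loss $\mathcal L(x)=|z|^{2+\alpha}$ is $\mathcal C^2$ and has $\mathcal R=0$. However,
$$
\mathbb E\,\mathcal L(x^\varepsilon_t)=|\varepsilon|^{2+\alpha}\,\mathbb E|W_t|^{2+\alpha}.
$$
No choice of $\mathcal P,\mathcal Q,\mathcal S$ gives a cubic remainder. For general $\mathcal C^2$ losses, $o(\varepsilon^2)$ therefore cannot be improved to any higher power.

**Growth of the loss.** The smooth loss $\mathcal L(x)=\exp(z^4)$ has $\mathbb E\,\mathcal L(x^\varepsilon_t)=\infty$ for every $\varepsilon\ne0$. Some growth condition is needed for the statement to make sense.

## 5 Conclusion

The regularizer induced by latent representation errors follows from one moment estimate and one identity for the deviation of the trajectory. The expansion of Fang et al. holds for their whole class of dynamics once $\mathcal Q$ and the conditions on the loss are corrected, and its curvature term is unchanged. Their separate results on predictive rollouts and their experiments are not addressed here.

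# Supplementary Materials

- Appendix A expands the trajectory of the general system (2).
- Appendix B deduces Theorem 3.3 and Corollary 3.4.

Besides Itô's formula, we use the following existence and uniqueness theorem [13, Section 2.5]. Suppose that the $F_k(y,t)$ are progressively measurable, are Lipschitz in $y$ uniformly in $(t,\omega)$, and satisfy $\mathbb E\int_0^T\|F_k(0,t)\|^2dt<\infty$. Then $dY=\sum_kF_k(Y,t)\,dB^k$ has a unique continuous adapted solution for each square-integrable, $\mathcal F_0$-measurable initial value.

## A Expansion of the Perturbed Trajectory

For a progressively measurable process $Y$ depending on $\varepsilon$, write $Y=O_*(\varepsilon^j)$ if
$$
\sup_{t\le T}\big(\mathbb E\|Y_t\|^p\big)^{1/p}\le C_p|\varepsilon|^j\qquad\text{for every }p\ge2 .
$$
By the Cauchy–Schwarz inequality, orders add under multiplication.

For $b=(b_0,\dots,b_m)=O_*(1)$, let $\mathcal Gb$ be the solution of
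$$
dY=\sum_k(A_kY+b_k)\,dB^k,\qquad Y_0=0.\tag{7}
$$
By uniqueness, $\mathcal G$ is linear. In this appendix we set $u=\mathcal G\bar\sigma$, where $\bar\sigma=(\bar\sigma_0,\dots,\bar\sigma_m)$, and $v=\mathcal G\mathcal H$, with $\mathcal H$ given by (4). Appendix B checks that these are the processes (3) and (5).

**Proposition A.1.** *Under Assumption 3.1, $u$ and $v$ are $O_*(1)$, and*
$$
\Delta:=x^\varepsilon-x^0=\varepsilon u+\varepsilon^2v+O_*(\varepsilon^3).
$$

The proof needs one estimate.

**Lemma A.2.** *Let $dY=\sum_ka_k\,dB^k$ and $Y_0=0$, where $\|a_k\|\le C(\|Y\|+r)$ for a process $r\ge0$. If $r=O_*(\varepsilon^j)$, then $Y=O_*(\varepsilon^j)$.*

*Proof.* Let $p\ge2$. By Itô's formula, the drift of $\|Y\|^p$ is at most
$$
p\|Y\|^{p-1}\|a_0\|+\tfrac{p(p-1)}2\|Y\|^{p-2}\sum_{k\ge1}\|a_k\|^2\le c\,(\|Y\|^p+r^p),
$$
with $c$ depending only on $p$, $m$ and $C$. Hence
$$
e^{-ct}\|Y_t\|^p\le c\int_0^tr_\tau^p\,d\tau+M_t
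$$
for a continuous local martingale $M$ with $M_0=0$. Stop along a localizing sequence, take expectations, and apply Fatou's lemma. This gives $\mathbb E\|Y_t\|^p\le ce^{cT}\int_0^T\mathbb E\,r_\tau^p\,d\tau$. ∎

*Proof of Proposition A.1.*

*Step 1: Orders.* Applied to (7) with $r=\|b\|$, the lemma shows that $\mathcal G$ maps $O_*(\varepsilon^j)$ to $O_*(\varepsilon^j)$. Thus $u$, $\mathcal H$ and $v$ are $O_*(1)$. Next, $d\Delta=\sum_ka_k\,dB^k$ with
$$
a_k=\bar g_k(x^0+\Delta,t)-\bar g_k(x^0,t)+\varepsilon\bar\sigma_k(x^0+\Delta,t).
$$
Since $\|a_k\|\le C(\|\Delta\|+|\varepsilon|)$, the lemma also gives $\Delta=O_*(\varepsilon)$.

*Step 2: The identity.* Put $N_k(y)=\frac12D^2\bar g_k[y,y]+\varepsilon(D\bar\sigma_k)y$. As $D^2\bar g_k$ and $D\bar\sigma_k$ are Lipschitz, Taylor's formula gives
$$
a_k=A_k\Delta+\varepsilon\bar\sigma_k+N_k(\Delta)+e_k,\qquad
\|e_k\|\le C\big(\|\Delta\|^3+|\varepsilon|\|\Delta\|^2\big)=O_*(\varepsilon^3).
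$$
So $\Delta$ solves (7) with $b=\varepsilon\bar\sigma+N(\Delta)+e$. Therefore
$$
\Delta=\varepsilon u+\mathcal GN(\Delta)+O_*(\varepsilon^3).\tag{8}
$$

*Step 3: Substitution.* Since $N(\Delta)=O_*(\varepsilon^2)$, identity (8) gives $\Delta=\varepsilon u+O_*(\varepsilon^2)$. Inserting this in $N$, whose coefficients are bounded, yields
$$
N(\Delta)=N(\varepsilon u)+O_*(\varepsilon^3)=\varepsilon^2\mathcal H+O_*(\varepsilon^3).
$$
Now (8) reads $\Delta=\varepsilon u+\varepsilon^2v+O_*(\varepsilon^3)$. ∎

## B From the Trajectory to the Regularizer

*Proof of Theorem 3.3 and Corollary 3.4.* We do not assume $\sigma=0$.

*Step 1: The formulas for $u$ and $v$.* Let $\Psi$ solve
$$
d\Psi=-\sum_k\Psi A_k\,dB^k+\sum_{k\ge1}\Psi A_k^2\,dt,\qquad\Psi_0=I.
$$
If $Y$ satisfies the equation in (7), with any initial value, then Itô's product rule gives
$$
d(\Psi Y)=\Psi\Big(\sum_kb_k\,dB^k-\sum_{k\ge1}A_kb_k\,dt\Big).
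$$
Taking $Y=\Phi$ and $b=0$ shows that $\Psi=\Phi^{-1}$. Taking $Y=\mathcal G\mathcal H$ gives (5). Taking $Y=\mathcal G\bar\sigma$ gives (3), because $A_k\bar\sigma_k=0$ for $k\ge1$. Indeed, by (1), such a $\bar\sigma_k$ vanishes unless $B^k$ is a coordinate of $B^{\rm enc}$. In that case $\bar\sigma_k$ has only a $z$-component, while $\bar g_k$ does not depend on $z$.

*Step 2: Expanding the loss.* Lemma A.2 with $r=1$ gives $x^\varepsilon-x_0=O_*(1)$. Thus $x^\varepsilon_t$ is bounded in $L^{\kappa+2}$. Since $|\mathcal L(x)|\le C(1+\|x\|)^{\kappa+2}$, the loss $\mathcal L(x^\varepsilon_t)$ is integrable.

Put $w_t=(1+\|x^0_t\|)^{\kappa+1}$. The gradient and Hessian of $\mathcal L$ at $x^0_t$ have norm at most $Cw_t$. As $w_t$ is bounded in $L^{(\kappa+2)/(\kappa+1)}$, Hölder's inequality gives
$$
\mathbb E\big[w_t\|Y_t\|\big]\le C|\varepsilon|^j\qquad\text{whenever }Y=O_*(\varepsilon^j).\tag{9}
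$$
In particular, $\mathcal P$, $\mathcal Q$ and $\mathcal S$ are finite. By Taylor's formula,
$$
\mathcal L(x^\varepsilon_t)=\mathcal L(x^0_t)+\nabla\mathcal L(x^0_t)^\top\Delta_t+\tfrac12\Delta_t^\top\nabla^2\mathcal L(x^0_t)\Delta_t+\rho_t,
$$
where
$$
|\rho_t|\le\|\Delta_t\|^2\sup_{0\le\theta\le1}\|\nabla^2\mathcal L(x^0_t+\theta\Delta_t)-\nabla^2\mathcal L(x^0_t)\|.
$$
Insert Proposition A.1 in the linear and quadratic terms and apply (9). This gives
$$
\mathbb E\,\mathcal L(x^\varepsilon_t)=\mathbb E\,\mathcal L(x^0_t)+\mathcal R+\mathbb E\rho_t+O(\varepsilon^3).
$$

*Step 3: The remainder.* Under (6), we have $|\rho_t|\le Cw_t\|\Delta_t\|^3(1+\|\Delta_t\|)^{\kappa+1}$. Then (9) gives $\mathbb E|\rho_t|=O(\varepsilon^3)$, as claimed.

Without (6), for every $\delta>0$ there is a constant $C_\delta$ such that
$$
\|\nabla^2\mathcal L(x+y)-\nabla^2\mathcal L(x)\|\le(\delta+C_\delta\|y\|)(1+\|x\|+\|y\|)^{\kappa+1}.
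$$
This follows from Assumption 3.2 when $\|x\|+\|y\|$ is large, and from uniform continuity on the remaining compact set. Now (9) gives $\mathbb E|\rho_t|\le C(\delta\varepsilon^2+C_\delta|\varepsilon|^3)$, with $C$ independent of $\delta$. Since $\delta$ is arbitrary, $\mathbb E|\rho_t|=o(\varepsilon^2)$ uniformly in $t$. ∎
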